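# Kullback–Leibler Error Bounds for Entropic Neural Optimal Transport at Every Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** The saddle point solver of Gushchin et al. for the Schrödinger Bridge comes with a total variation bound in terms of two duality gaps $\epsilon_1,\epsilon_2$. That bound does not control the learned drift, and it is trivial once the gaps of the training objective exceed the noise level $\epsilon$. We prove Kullback–Leibler bounds, and hence $L^2$ bounds for the drift, whose constants do not depend on $\epsilon$. For a uniform source on a convex body in $\mathbb R^D$, any target and any potential, the KL error of the process exceeds that of its terminal marginal by at most $D(\sqrt{\epsilon_1}+\sqrt{\epsilon_2})^2$. The factor $D$ is optimal, and convexity is necessary. For Lipschitz potentials and a class of marginals that includes Gaussian-smoothed data, we also control the terminal term. The squared drift error is then $O(\delta\log(1/\delta))$ in the training gap $\delta$, uniformly in $\epsilon\le1$, and this rate is optimal. A linear bound holds at $\epsilon=0$ as well. No regularity of the transport map is assumed.

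## 1 Introduction

Entropic Neural Optimal Transport (ENOT) [1] learns the drift of a diffusion by solving a maximin problem. Its guarantee [1, Theorem 4.3] bounds the total variation distance to the Schrödinger Bridge by $\sqrt{\epsilon_1+\epsilon_2}$. The method is designed for small $\epsilon$. However, if $\delta$ is the total gap of the objective used in training, the guarantee equals $\sqrt{\delta/\epsilon}$ up to a constant. This loss is inherent to total variation: as $\epsilon\to0$, diffusions with slightly different drifts become almost mutually singular. The $L^2$ distance between the drifts does not degenerate in this way, and it measures the object that the solver outputs.

**Contributions.** We strengthen the error analysis of [1] from total variation to KL divergence for a class of sources with convex support (§4.1). Under tail conditions, we bound the drift error by the gaps alone, uniformly in $\epsilon$ (§4.2). We treat $\epsilon=0$, for which [1] has no error bound (§4.3). We show that the constant, the rate and the convexity assumption cannot be improved (§5).

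## 2 Background

### 2.1 Schrödinger Bridge (SB)

Let $\mathbb P_0,\mathbb P_1\in\mathcal P_2(\mathbb R^D)$, and let $\mathbb P_0$ have a density $p_0$. Write $W^\epsilon$ for Brownian motion on $[0,1]$ with variance $\epsilon$ started from $\mathbb P_0$. Write $T_f$ for a diffusion
$$dX_t=f(X_t,t)\,dt+\sqrt\epsilon\,dW_t,\qquad X_0\sim\mathbb P_0,\qquad \mathbb E\int_0^1|f(X_t,t)|^2dt<\infty .$$
For a process $T$, let $\pi^T$ be the law of $(X_0,X_1)$ and $\pi_1^T$ the law of $X_1$. The bridge $T^*=T_{f^*}$ minimizes $\mathrm{KL}(T\|W^\epsilon)$ subject to $\pi^T\in\Pi(\mathbb P_0,\mathbb P_1)$. When $\epsilon>0$, we assume that the minimum $\mathcal L^*$ is finite.

**Potentials.** Suppose that the SB problem from $\mathbb P_0$ to $\mu\in\mathcal P_2(\mathbb R^D)$ has a finite value. Then its solution is a mixture of Brownian bridges [2] over a plan
$$e^{(x\cdot y-\phi(x)-\psi(y))/\epsilon}\,d\mathbb P_0(x)\,d\mu(y),\qquad \phi\in L^1(\mathbb P_0),\quad\psi\in L^1(\mu),$$
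see [3, Theorem 4.2]. We use the versions that satisfy, at every point,
$$\phi(x)=\epsilon\log\int e^{(x\cdot y-\psi(y))/\epsilon}d\mu(y),\qquad \psi(y)=\epsilon\log\int e^{(x\cdot y-\phi(x))/\epsilon}d\mathbb P_0(x).\tag{1}$$
These functions are convex, and smooth in the interior of their domains. There $\nabla\phi(x)=\mathbb E[Y|X=x]$ and $\nabla\psi(y)=\mathbb E[X|Y=y]$. The potentials for $\mu=\mathbb P_1$ are denoted by $\phi_*,\psi_*$.

**Conditional error.** Let $T^*_{|y}$ be the Brownian bridge that ends at $y$ and starts from the law $e^{(x\cdot y-\phi_*(x)-\psi_*(y))/\epsilon}d\mathbb P_0(x)$. This is $T^*$ conditioned on $X_1=y$. If $\mathbb P_0$ has bounded support, it is defined for every $y\in\mathbb R^D$. Put
$$\mathcal R(T)=\int\mathrm{KL}(T_{|y}\|T^*_{|y})\,d\pi_1^T(y).$$
The chain rule gives
$$\mathrm{KL}(T\|T^*)=\mathrm{KL}(\pi_1^T\|\mathbb P_1)+\mathcal R(T).\tag{2}$$
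Girsanov's theorem under finite entropy [4] gives
$$\mathcal E(f):=\frac12\,\mathbb E_{T_f}\int_0^1|f(X_t,t)-f^*(X_t,t)|^2dt\le\epsilon\,\mathrm{KL}(T_f\|T^*).\tag{3}$$

### 2.2 The Saddle Point Problem

Let $\mathcal C_{b,2}$ consist of the continuous functions that are bounded above and are bounded below by a quadratic. ENOT solves $\sup_{\beta\in\mathcal C_{b,2}}\inf_{T_f}\mathcal L(\beta,T_f)$, where
$$\mathcal L(\beta,T)=\mathrm{KL}(T\|W^\epsilon)-\int\beta\,d\pi_1^T+\int\beta\,d\mathbb P_1 .$$
We use the following facts from [1, Appendix B]. The value of the problem is $\mathcal L^*$. The inner minimizer $T^\beta$ is a finite-energy diffusion and is the SB between its own marginals. Its plan $\pi^\beta$ has conditionals
$$d\pi^\beta(y|x)=\exp\Big(\frac{x\cdot y-|y|^2/2-\chi(x)}{\epsilon}+\beta(y)\Big)dy,\tag{4}$$
where the normalizer $\chi$ is finite and convex. Finally, $\mathcal L(\beta,T)-\mathcal L(\beta,T^\beta)=\mathrm{KL}(T\|T^\beta)$.

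Consequently, the inner and outer gaps of a pair $(\hat\beta,T_{\hat f})$ are
$$\epsilon_1=\mathcal L(\hat\beta,T_{\hat f})-\inf_T\mathcal L(\hat\beta,T)=\mathrm{KL}(T_{\hat f}\|T^{\hat\beta}),\qquad \epsilon_2=\mathcal L^*-\inf_T\mathcal L(\hat\beta,T)=\mathrm{KL}(T^*\|T^{\hat\beta}).\tag{5}$$
Up to a factor 2, the algorithm trains with the objective $\epsilon\mathcal L$ and the potential $\epsilon\beta$ [1, Appendix D]. We therefore write
$$\delta_i=\epsilon\,\epsilon_i,\qquad \delta=\delta_1+\delta_2,\qquad \hat{\mathbb P}_1=\pi_1^{T_{\hat f}}.$$

## 3 Related Work

**Entropic solvers.** Later analyses [5, 6, 7] identify the outer gap with $\mathrm{KL}(\pi^{T^*}\|\pi^{\hat\beta})$ and study its estimation or approximation. This quantity concerns the exact inner minimizer and is averaged under the true plan. We bound the divergence of the process actually returned, averaged along its own trajectories.

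**Unregularized solvers.** Bounds linear in the gaps are known when the learned potential is strongly convex [8, 9]. Without regularity, the estimates of Mérigot [10] and Ruan [11] bound the squared map error by at best the square root of the gap. Choi et al. [12] give qualitative conditions that exclude spurious maximin solutions.

**Stability of entropic plans.** Chiarini et al. [13] bound the KL divergence between two plans by that between their targets plus a multiple of $W_2^2/\epsilon$. The multiple is a semiconcavity constant of a potential. For general bounded marginals, the sharp Lipschitz constant of entropic maps is of order $1/\epsilon$ [14]. The $\epsilon$-uniform estimate of Kato and Wang [15] assumes a smooth, strongly convex Brenier potential.

To our knowledge, no earlier bound on the drift is linear or nearly linear in the gaps, uniform in $\epsilon$, and free of such regularity assumptions.

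## 4 Error Bounds via Duality Gaps

We state the results here and prove them in Appendices A and B.

### 4.1 KL Divergence for Arbitrary Targets and Potentials

**Definition 4.1 (Regular source).** Let $\kappa\ge1$ and $N\ge D$. The source is *$(\kappa,N)$-regular* if it is concentrated on a bounded open convex set $\Omega$ and $q\le p_0\le\kappa q$ on $\Omega$, where $q>0$ is log-concave and
$$q\big((1-s)z+sx\big)\ge s^{N-D}q(x)\qquad(x,z\in\Omega,\ 0<s\le1).\tag{6}$$

The uniform law on any convex body is $(1,D)$-regular. A density with values in $[m,M]$ on a convex body is $(M/m,D)$-regular. The $k$-th power of a positive concave function satisfies (6) with $N=D+k$. Since $e^{s-1}\ge s$, any log-concave $q$ satisfies (6) with $N=D+\operatorname{osc}_\Omega\log q$, if this is finite.

**Theorem 4.2 (KL error via duality gaps).** *Let $\mathbb P_0$ be $(\kappa,N)$-regular. For every $\epsilon>0$, every target $\mathbb P_1$ and every pair $(\hat\beta,T_{\hat f})$,*
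$$\mathcal R(T_{\hat f})\le\kappa N\big(\sqrt{\epsilon_1}+\sqrt{\epsilon_2}\big)^2.\tag{7}$$
*Consequently,*
$$\mathrm{KL}(\hat{\mathbb P}_1\|\mathbb P_1)\le\mathrm{KL}(T_{\hat f}\|T^*)\le\mathrm{KL}(\hat{\mathbb P}_1\|\mathbb P_1)+\kappa N\big(\sqrt{\epsilon_1}+\sqrt{\epsilon_2}\big)^2,$$
$$\mathcal E(\hat f)\le\epsilon\,\mathrm{KL}(\hat{\mathbb P}_1\|\mathbb P_1)+\kappa N\big(\sqrt{\delta_1}+\sqrt{\delta_2}\big)^2 .$$

The terminal term cannot be omitted for general targets. If $\mathbb P_1$ has compact support and $T_{\hat f}=T^{\hat\beta}$, this term is infinite however small $\epsilon_2$ is. Inequality (7) remains informative in that case.

**Relation to prior works.** The bound of [1] follows from (5) and Pinsker's inequality. KL divergence has no triangle inequality, so that argument cannot give (7). The usual passage from Hellinger distance to KL [16] costs the size of the log-likelihood ratio, which here can be of order $1/\epsilon$.

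We instead combine two known inequalities. One is Aubin's comparison of the functionals $I$ and $J$ in Kähler geometry [17], in its form for convex functions; see [18] for the dictionary. The other is the modified log-Sobolev inequality of Bobkov–Ledoux [19] and Gentil [20]. The new observation is that, for the backward conditionals of two entropic plans, the integrand in the second inequality does not depend on the endpoint $y$. Averaging over $y$ then produces exactly Aubin's functional.

### 4.2 Drift Error in Terms of the Gaps Alone

Fix $\Lambda\ge1$. We assume that $\mathbb P_1$ has a density $p_1$ with
$$p_1(y)\ge e^{-\Lambda(1+|y|^2)},\qquad\int|y|^2d\mathbb P_1\le\Lambda,\tag{8}$$
and that one of the following holds.

- **(a)** $\mathbb P_0$ is $(\kappa,N)$-regular and $\Omega\subset B(0,\Lambda)$.
- **(b)** $q\le p_0\le\kappa q$ on $\mathbb R^D$, where $q=e^{-U}$, $U$ is convex, and $|x|^2/\Lambda-\Lambda\le U(x)\le\Lambda(1+|x|^2)$.

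**Theorem 4.3 (Drift error, uniformly in the noise).** *Assume (8) and either (a) or (b). Let $0<\epsilon\le1$, let $\epsilon\hat\beta$ be $L$-Lipschitz, and let $0<\delta\le1$. Then*
$$\mathcal E(\hat f)\le\epsilon\,\mathrm{KL}(T_{\hat f}\|T^*)\le C\,\delta\Big(1+L^2+\log\frac1\delta\Big),$$
*where $C$ depends only on $D,\kappa,\Lambda$ and, in case (a), on $N$.*

Conditions (8) and (b) hold for nondegenerate Gaussians. They also hold for $\mu*\mathcal N(0,\sigma^2I)$, where $\mu$ is *any* distribution in a ball $B(0,R)$. Indeed, the negative log-density is then $|x|^2/(2\sigma^2)$ minus an $R/\sigma^2$-Lipschitz function. For a random point with variance $v$, this function violates Jensen's inequality by at most $(R\sqrt v-v/2)/\sigma^2\le R^2/(2\sigma^2)$. It is therefore within $R^2/(2\sigma^2)$ of its convex envelope.

### 4.3 The Unregularized Case

For $\epsilon=0$, consider random paths of finite energy with $X_0\sim\mathbb P_0$, such as flows $\dot X_t=\hat f(X_t,t)$. The objective is
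$$\mathcal L_0(\beta,X)=\frac12\mathbb E\int_0^1|\dot X_t|^2dt-\mathbb E\beta(X_1)+\int\beta\,d\mathbb P_1 .$$
The gaps of a pair $(\hat\beta,X)$ are
$$\delta_1=\mathcal L_0(\hat\beta,X)-\inf\mathcal L_0(\hat\beta,\cdot),\qquad\delta_2=\tfrac12W_2^2(\mathbb P_0,\mathbb P_1)-\inf\mathcal L_0(\hat\beta,\cdot).$$

Here $\phi_*$ denotes the Brenier potential on $\Omega$, extended to $\bar\Omega$ by lower semicontinuity. For $x\in\mathbb R^D$ and $0<t<1$, set
$$u(x,t)=\min_{z\in\bar\Omega}\Big\{\phi_*(z)-\frac{|z|^2}2+\frac{|x-z|^2}{2t}\Big\},\qquad f^*=\nabla_xu.\tag{9}$$
At $x=(1-t)z+t\nabla\phi_*(z)$, the minimizer is $z$ and $f^*=\nabla\phi_*(z)-z$. Thus $f^*$ is the Benamou–Brenier velocity, extended to the whole space by the Hopf–Lax formula.

**Theorem 4.4 (Velocity error at $\epsilon=0$).** *Let $\mathbb P_0$ be $(\kappa,N)$-regular. For every $\mathbb P_1\in\mathcal P_2(\mathbb R^D)$ and every $\hat\beta\in\mathcal C_{b,2}$,*
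$$\frac12\mathbb E\int_0^1|\dot X_t-f^*(X_t,t)|^2dt\le\kappa N\big(\sqrt{\delta_1}+\sqrt{\delta_2}\big)^2.$$
*If both gaps vanish, then $X_t=(1-t)X_0+t\nabla\phi_*(X_0)$ almost surely.*

**Relation to prior works.** The last assertion excludes, for these sources, the fake solutions discussed in [1, Appendix J]; compare [12] for the static problem. The linear rate is specific to the velocity. Moving a jump of the transport map by $\eta$ costs a gap of order $\eta^2$ but a squared map error of order $\eta$, in line with [10, 11].

## 5 Illustrations of Sharpness

Fix $\epsilon>0$. We say that a source *admits the constant $A$* if $\mathcal R(T^{\hat\beta})\le A\epsilon_2$ for all targets and all $\hat\beta$. This is (7) with an exactly solved inner problem. The next two results are proved in Appendix C.

**Proposition 5.1 (The constant and the geometry).**

1. *For each $N\ge D$, some $(1,N)$-regular source admits no constant smaller than $N$.*
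2. *If a compactly supported source with a density admits a finite constant, then its support is convex.*

Hence, among densities bounded above and away from zero on a compact support, a bound of the form (7) holds **if and only if** the support is convex.

**Proposition 5.2 (The logarithm).** *Let $\mathbb P_0=\mathcal N(0,I)$ and $\mathbb P_1=\mathcal N(0,(1+\epsilon)I)$. As $\epsilon\to0$, there are pairs with $L=1$, $\delta_1=0$, $\delta\asymp\epsilon$ and $\mathcal E(\hat f)\asymp\delta\log(1/\delta)$.*

Boundedness of the support also matters in Theorem 4.2. Take $\mathbb P_0=\mathcal N(0,1)$ and $\mathbb P_1=\mathcal N(0,\theta^2+\theta\epsilon)$ with $0<\theta<1$, and let $\hat\beta=0$, $\hat f=0$. The optimal plan has conditionals $\mathcal N(\theta x,\theta\epsilon)$. As $\epsilon\to0$, the Gaussian formula for KL gives $\delta_2\to(1-\theta)^2/2$ and $\epsilon\mathcal R\to(1-\theta)^2/(2\theta)$. The ratio $1/\theta$ is unbounded over targets.

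## 6 Discussion

**Potential impact.** For the marginals considered here, a given accuracy in the training objective guarantees the same accuracy of the drift at all small noise levels. The proofs use only (5), so they also apply to solvers that optimize the semi-dual directly.

**Limitations.** The total variation bound of [1] holds for all sources, whereas ours do not. Proposition 5.1 shows that some restriction is unavoidable. We do not claim that the dependence on $\kappa$ or $L$ is optimal, and $\kappa$ can be large for image data. As in [1], the gaps are population quantities in continuous time. Sampling and discretization errors are not analyzed.

## A Auxiliary Inequalities for Convex Functions

Let $q>0$ be an integrable weight on an open convex set $\Omega$. For convex $\phi,\chi:\Omega\to\mathbb R$, define
$$\chi^*(y)=\sup_{z\in\Omega}\{z\cdot y-\chi(z)\},\qquad G_\chi(x,y)=\chi(x)+\chi^*(y)-x\cdot y\ge0,$$
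$$J(\phi|\chi)=\int_\Omega G_\chi\big(x,\nabla\phi(x)\big)q(x)\,dx .$$
If $\Omega$ is bounded, then $\chi^*$ is Lipschitz, and at points of differentiability
$$G_\chi(x,y)\le\operatorname{diam}(\Omega)\,|y-\nabla\chi(x)|.\tag{10}$$

For constant $q$, Lemma A.1 is the convex form of Aubin's inequality [17]. Lemma A.2 is an explicit quasi-triangle inequality of the type proved in [21]. Lemma A.3 is a version of [19, 20]. We prove all three in the generality we need.

**Lemma A.1 (Exchange of arguments).** *Let $\Omega$ be bounded and let $q$ satisfy (6). If $\phi_0,\phi_1$ are convex with gradients in $L^2(q)$, then $J(\phi_1|\phi_0)\le N\,J(\phi_0|\phi_1)$.*

*Proof.* Put $\psi_i=\phi_i^*$ and $v=\psi_1-\psi_0$. Fenchel's equality gives
$$G_{\phi_0}(x,\nabla\phi_1)=\phi_0-\phi_1-v(\nabla\phi_1),\qquad G_{\phi_1}(x,\nabla\phi_0)=\phi_1-\phi_0+v(\nabla\phi_0).\tag{11}$$

**Part 1 (Smooth case).** Suppose that for each $s\in[0,1]$ the function $\psi_s=\psi_0+sv$ is smooth, $H_s=\nabla^2\psi_s\succ0$, and $\nabla\psi_s$ maps $\mathbb R^D$ onto $\Omega$. Let $\phi_s$ be its Legendre transform and $y_s=\nabla\phi_s(x)$. Differentiating $\nabla\psi_s(y_s)=x$ in $s$, we obtain
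$$\partial_s\phi_s(x)=-v(y_s),\qquad\partial_s^2\phi_s(x)=(\nabla v^\top H_s^{-1}\nabla v)(y_s)\ge0 .$$
By Taylor's formula, the two expressions in (11) equal $\int_0^1s\,\partial_s^2\phi_s\,ds$ and $\int_0^1(1-s)\,\partial_s^2\phi_s\,ds$. Tonelli's theorem and the substitution $x=\nabla\psi_s(y)$ yield
$$J(\phi_1|\phi_0)=\iint s\,m_y(s)\,ds\,dy,\qquad J(\phi_0|\phi_1)=\iint(1-s)\,m_y(s)\,ds\,dy,$$
where
$$m_y(s)=|\nabla v|^2\det\big(H_s|_{\nabla v^\perp}\big)\,q(\nabla\psi_s).$$
Here the quadratic form $H_s$ is restricted to the hyperplane orthogonal to $\nabla v(y)$, and $m_y=0$ if $\nabla v(y)=0$.

The matrix $H_s/s=\frac{1-s}sH_0+H_1$ is nonincreasing in $s$. By (6) with $z=\nabla\psi_0(y)$, so is $q(\nabla\psi_s(y))/s^{N-D}$. Hence $m_y(s)/s^{N-1}$ is nonincreasing. The function $(N-(N+1)s)s^{N-1}$ has integral zero on $[0,1]$ and changes sign once, from positive to negative. Therefore
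$$\int_0^1\big(N(1-s)-s\big)m_y(s)\,ds\ge0 .$$
Integration in $y$ proves the claim in this case.

**Part 2 (Bounded functions).** Suppose that $\phi_0,\phi_1$ are bounded, so that $v$ is bounded. Let $\vartheta(y)=\log\int_\Omega e^{x\cdot y}dx$, and let $\gamma_\eta$ be a smooth even mollifier at scale $\eta$. Set
$$\psi_i^\eta=(1-\eta)\,\psi_i*\gamma_\eta+\eta\,\vartheta .$$
These functions and their convex combinations have positive Hessians, and their gradients lie in $\Omega$. They remain coercive after subtracting $x\cdot y$ for any $x\in\Omega$, so their gradients are onto $\Omega$. Thus Part 1 applies to their Legendre transforms $\phi_i^\eta$.

As $\eta\to0$, $\psi_i^\eta\to\psi_i$ locally uniformly. If $\phi_i$ is differentiable at $x$, then $\psi_i(y)-x\cdot y$ has a unique minimizer. By convexity, $\phi_i^\eta(x)\to\phi_i(x)$ and $\nabla\phi_i^\eta(x)\to\nabla\phi_i(x)$. Moreover,
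$$\|\phi_1^\eta-\phi_0^\eta\|_\infty\le\|\psi_1^\eta-\psi_0^\eta\|_\infty\le\|v\|_\infty .$$
So the integrands (11) converge almost everywhere and are bounded by $2\|v\|_\infty$. The inequality passes to the limit.

**Part 3 (General case).** Let $\phi_i^M(x)=\inf_{z\in\Omega}\{\phi_i(z)+M|x-z|\}$. This function is convex and $M$-Lipschitz, hence bounded. Its value and gradient agree with those of $\phi_i$ wherever $|\nabla\phi_i|\le M$. Its conjugate agrees with $\psi_i$ on $\{|y|\le M\}$. For almost every $x$, the integrands for $(\phi_0^M,\phi_1^M)$ therefore equal those for $(\phi_0,\phi_1)$ once $M$ is large. By (10), they are dominated by $\operatorname{diam}(\Omega)(|\nabla\phi_0|+|\nabla\phi_1|)$. Apply Part 2 and let $M\to\infty$. ∎

**Lemma A.2 (Triangle inequality).** *In the setting of Lemma A.1, every convex $\chi:\Omega\to\mathbb R$ satisfies*
$$J(\phi_1|\phi_0)\le N\Big(\sqrt{J(\phi_1|\chi)}+\sqrt{J(\phi_0|\chi)}\Big)^2 .$$

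*Proof.* We may assume that $\int q=1$ and that the right side is finite. Let $\mu_i=(\nabla\phi_i)_\#q$ and fix $s\in(0,1)$. By Brenier's theorem, there is a convex $\bar\phi$ whose gradient pushes $q$ to $\mu_s=(1-s)\mu_0+s\mu_1$.

Up to a term independent of $\chi$, the sum $(1-s)J(\phi_0|\chi)+sJ(\phi_1|\chi)$ equals $\int\chi\,q+\int\chi^*d\mu_s$. By Fenchel's inequality, this is minimized at $\chi=\bar\phi$. Dividing by $s(1-s)$,
$$\frac{J(\phi_0|\bar\phi)}s+\frac{J(\phi_1|\bar\phi)}{1-s}\le\frac{J(\phi_0|\chi)}s+\frac{J(\phi_1|\chi)}{1-s}.\tag{12}$$

Write $I(\phi,\phi')=J(\phi|\phi')+J(\phi'|\phi)$. By (11),
$$I(\phi_0,\phi_1)=\int(\phi_0^*-\phi_1^*)\,d(\mu_1-\mu_0).$$
The same formula for the other two pairs reads
$$I(\phi_0,\bar\phi)=s\int(\phi_0^*-\bar\phi^*)\,d(\mu_1-\mu_0),\qquad I(\bar\phi,\phi_1)=(1-s)\int(\bar\phi^*-\phi_1^*)\,d(\mu_1-\mu_0).$$
Hence $I(\phi_0,\phi_1)=I(\phi_0,\bar\phi)/s+I(\bar\phi,\phi_1)/(1-s)$.

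Lemma A.1 gives $J(\phi_1|\phi_0)\le\frac N{N+1}I(\phi_0,\phi_1)$ and $I(\phi_i,\bar\phi)\le(N+1)J(\phi_i|\bar\phi)$. So $J(\phi_1|\phi_0)$ is at most $N$ times the right side of (12). Take the infimum over $s$. ∎

**Lemma A.3 (Modified log-Sobolev inequality).** *Let $q$ be log-concave, with $\Omega$ possibly unbounded. Let $V,W\in C^1(\Omega)$ be convex, and suppose that $e^{-V}q$ and $e^{-W}q$ are probability densities. Then*
$$\mathrm{KL}(e^{-W}q\,\|\,e^{-V}q)\le\int_\Omega G_V\big(x,\nabla W(x)\big)e^{-W(x)}q(x)\,dx .$$

*Proof.* First restrict both measures to a convex body $K\subset\Omega$ and renormalize them by adding constants to $V$ and $W$. Put
$$g(w)=\max_{z\in K}\{V(w)-V(z)+\nabla W(w)\cdot(z-w)\}\le G_V(w,\nabla W(w)).$$
Let $x,z\in K$ and $w=(1-s)x+sz$. Convexity of $W$ gives
$$(1-s)W(x)+sV(z)\ge(1-s)W(w)-s\nabla W(w)\cdot(z-w)+sV(z)\ge W(w)-s(W-V+g)(w).$$
Since $q$ is log-concave, the Prékopa–Leindler inequality implies
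$$\int_Ke^{s(W-V+g)}e^{-W}q\ge1\qquad(0<s<1).$$
Equality holds at $s=0$, and $W-V+g$ is bounded on $K$. Differentiating at $s=0$ gives $\int_K(V-W)e^{-W}q\le\int_Kg\,e^{-W}q$. Finally, let $K$ increase to $\Omega$ and use lower semicontinuity of KL. ∎

## B Proofs of the Main Results

### B.1 Reduction to Convex Functions

Let $S$ be the SB from $\mathbb P_0$ to $\hat{\mathbb P}_1$. It exists because $T_{\hat f}$ has finite energy. Denote its potentials by $\hat\phi,\hat\psi$, and put $\Delta=\epsilon\,\mathrm{KL}(T_{\hat f}\|S)$. Let $\chi$ be the normalizer in (4) for $\hat\beta$. By Jensen's inequality, $\nabla\hat\phi$ and $\nabla\phi_*$ belong to $L^2(\mathbb P_0)$.

**Lemma B.1.** *Let $\mathbb P_0$ be concentrated on an open convex set $\Omega$, with $q\le p_0\le\kappa q$ for a log-concave $q>0$. Suppose that $|\psi_*|$ grows at most quadratically. Then*
$$J(\hat\phi|\chi)\le\epsilon\,\mathrm{KL}(S\|T^{\hat\beta})\le\delta_1-\Delta,\qquad J(\phi_*|\chi)\le\delta_2,\tag{13}$$
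$$\epsilon\,\mathcal R(T_{\hat f})\le\Delta+\kappa\,J(\hat\phi|\phi_*).\tag{14}$$

*Proof.* **Part 1.** On the convex set of processes with marginals $\mathbb P_0,\hat{\mathbb P}_1$, the functionals $\mathrm{KL}(\cdot\|T^{\hat\beta})$ and $\mathrm{KL}(\cdot\|W^\epsilon)$ differ by a constant. So $S$ minimizes both. Csiszár's inequality for the minimizer over a convex set [22, Theorem 2.2] gives
$$\mathrm{KL}(T_{\hat f}\|T^{\hat\beta})\ge\mathrm{KL}(T_{\hat f}\|S)+\mathrm{KL}(S\|T^{\hat\beta}).$$

Next, let $\nu$ be a distribution with mean $\bar y$. By (4), for every $z$,
$$\epsilon\,\mathrm{KL}\big(\nu\|\pi^{\hat\beta}(\cdot|x)\big)=\epsilon\,\mathrm{KL}\big(\nu\|\pi^{\hat\beta}(\cdot|z)\big)+\chi(x)-\chi(z)+\bar y\cdot(z-x).$$
The left side is therefore at least $G_\chi(x,\bar y)$. Apply this to the conditionals of $\pi^S$ and $\pi^{T^*}$, whose means are $\nabla\hat\phi(x)$ and $\nabla\phi_*(x)$. Integrating against $p_0\ge q$ and using (5), we obtain (13).

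**Part 2.** Let $\tilde T=\int T^*_{|y}\,d\hat{\mathbb P}_1(y)$. Then $\mathcal R(T_{\hat f})=\mathrm{KL}(T_{\hat f}\|\tilde T)$ and $\mathcal R(S)=\mathrm{KL}(S\|\tilde T)$. The function
$$\epsilon\log\frac{dS}{d\tilde T}=(\phi_*-\hat\phi)(X_0)+(\psi_*-\hat\psi)(X_1)$$
is integrable and has the same mean under $T_{\hat f}$ and $S$. Thus $\epsilon\mathcal R(T_{\hat f})=\Delta+\epsilon\mathcal R(S)$.

**Part 3.** Fix $y$ and put
$$a(x)=e^{(x\cdot y-\hat\phi(x)-\hat\psi(y))/\epsilon},\qquad b(x)=e^{(x\cdot y-\phi_*(x)-\psi_*(y))/\epsilon}.$$
Then $\mathrm{KL}(S_{|y}\|T^*_{|y})=\mathrm{KL}(ap_0\|bp_0)$. We replace $p_0$ by $q$ as in [23]. Let
$$h(a,b)=a\log(a/b)-a+b\ge0,\qquad Z_a=\int aq,\qquad Z_b=\int bq .$$
Then
$$\mathrm{KL}(ap_0\|bp_0)=\inf_{c>0}\int h(a,cb)\,p_0\le\kappa\inf_{c>0}\int h(a,cb)\,q=\kappa Z_a\,\mathrm{KL}\Big(\frac{aq}{Z_a}\Big\|\frac{bq}{Z_b}\Big).$$

Apply Lemma A.3 with $W=-\log(a/Z_a)$ and $V=-\log(b/Z_b)$. The linear terms $x\cdot y/\epsilon$ cancel in $G_V(x,\nabla W)$, which equals $G_{\phi_*}(x,\nabla\hat\phi(x))/\epsilon$ for every $y$. Hence
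$$\epsilon\,\mathrm{KL}(S_{|y}\|T^*_{|y})\le\kappa\int G_{\phi_*}(x,\nabla\hat\phi(x))\,e^{(x\cdot y-\hat\phi(x)-\hat\psi(y))/\epsilon}q(x)\,dx .$$
Integrate against $\hat{\mathbb P}_1(dy)$. By (1), the exponential integrates to one. So $\epsilon\mathcal R(S)\le\kappa J(\hat\phi|\phi_*)$, which proves (14). ∎

### B.2 Proof of Theorem 4.2

Since $\Omega$ is bounded, $\psi_*$ is Lipschitz. Lemmas B.1 and A.2 give
$$\epsilon\mathcal R(T_{\hat f})\le\Delta+\kappa N\big(\sqrt{\delta_1-\Delta}+\sqrt{\delta_2}\big)^2\le\kappa N\big(\sqrt{\delta_1}+\sqrt{\delta_2}\big)^2,\tag{15}$$
where the last step uses $\kappa N\ge1$. This is (7). The other assertions follow from (2) and (3). ∎

### B.3 Proof of Theorem 4.3

The constant $C$ may change from line to line and depends only on the stated parameters. In both cases, $\int e^{|x|^2/C}d\mathbb P_0\le C$. Put
$$\lambda=C_1\big(1+L^2+\log(1/\delta)\big),$$
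where $C_1$ is a sufficiently large constant of the same kind.

**Part 1 (Tails).** We claim that, for $\pi=\pi^S$ and for $\pi=\pi^{T^*}$,
$$\int(1+|x|^2+|y|^2-\lambda)_+\,d\pi\le C\delta.\tag{16}$$
Use the Lipschitz bound in (4), together with $L|w|\le|w|^2/8+2L^2$ in the numerator and $L|w|\le|w|^2/2+L^2/2$ in the denominator. This gives
$$\int e^{|y-x|^2/(4\epsilon)}d\pi^{\hat\beta}(y|x)\le\frac{\int e^{(L|w|-|w|^2/4)/\epsilon}dw}{\int e^{-(L|w|+|w|^2/2)/\epsilon}dw}\le8^{D/2}e^{3L^2/\epsilon}.$$
So the function $F=\big(|y-x|^2/4-3L^2-\log(1/\delta)\big)_+$ satisfies
$$\int e^{F/\epsilon}d\pi^{\hat\beta}\le1+8^{D/2}\delta^{1/\epsilon}\le1+8^{D/2}\delta .$$
Both plans satisfy $\epsilon\,\mathrm{KL}(\pi\|\pi^{\hat\beta})\le\delta$, by (5) and Part 1 of Lemma B.1. The Donsker–Varadhan inequality yields
$$\int F\,d\pi\le\delta+\epsilon\log\int e^{F/\epsilon}d\pi^{\hat\beta}\le C\delta .$$
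The exponential moment of $\mathbb P_0$ gives $\int(|x|^2-C\log(1/\delta))_+\,d\mathbb P_0\le C\delta$. Since $|y|^2\le2|x|^2+2|y-x|^2$, (16) follows.

**Part 2 (Terminal marginal).** Let $\hat p$ and $r$ be the terminal densities of $T_{\hat f}$ and $T^{\hat\beta}$. By (5), $\mathrm{KL}(\hat p\|r)\le\epsilon_1$ and $\mathrm{KL}(p_1\|r)\le\epsilon_2$. Squared Hellinger distance is bounded by KL, so the triangle inequality gives
$$H^2:=\int(\sqrt{\hat p}-\sqrt{p_1})^2\le2\min(1,\delta/\epsilon).$$

A maximizer $y_0$ of the density $\pi^{\hat\beta}(\cdot|x)$ satisfies $|y_0-x|\le2L$. On the ball of radius $\epsilon/(1+L)$ around $y_0$, the log-density drops by at most 4. Therefore $r\le C((1+L)/\epsilon)^D$. Together with (8), this gives a number $0\le\tau\le C(\lambda+\log(1/\epsilon))$ such that
$$\Big(\log\frac{\hat p}{p_1}-\tau\Big)_+\le\Big(\log\frac{\hat p}r-1\Big)_++\Lambda(1+|y|^2-\lambda)_+ .\tag{17}$$

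We use the standard inequality
$$h(a,b)\le\big(2+\log_+(a/b)\big)(\sqrt a-\sqrt b)^2 .$$
With $t=\sqrt{a/b}$, it follows from $\log t\le2(t-1)/(t+1)$ for $t\le1$ and from $\log t\le(t-1)/\sqrt t$ for $t\ge1$. It implies
$$h(a,b)\le(2+\tau)(\sqrt a-\sqrt b)^2+a\big(\log(a/b)-\tau\big)_+ .$$
Also, $a(\log(a/b)-1)_+\le h(a,b)$. Combining these with (16) and (17), we obtain
$$\epsilon\,\mathrm{KL}(\hat{\mathbb P}_1\|\mathbb P_1)\le\epsilon(2+\tau)H^2+\delta_1+C\epsilon\delta\le C\lambda\delta.\tag{18}$$
The last step uses $\min(\epsilon,\delta)\log(1/\epsilon)\le\delta(1+\log(1/\delta))$.

In case (a), the theorem now follows from (2), (3), (15) and (18). From here on, assume (b).

**Part 3 (Growth of the true potentials).** We combine monotonicity with concentration, in the spirit of [24]. Both potentials are convex and finite almost everywhere, hence finite and smooth on $\mathbb R^D$. Normalize $\psi_*(0)=0$. Since $\nabla\psi_*$ is a conditional mean of $X_0$, we have $\int e^{|\nabla\psi_*|^2/C}d\mathbb P_1\le C$.

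Write $\nabla\psi_*(y)=\rho e$ with $|e|=1$ and $\rho\ge0$. For $y'\in B(y+2e,1)$, monotonicity gives $\nabla\psi_*(y')\cdot(y'-y)\ge\rho$, so $|\nabla\psi_*(y')|\ge\rho/3$. By (8), this ball has mass at least $e^{-C(1+|y|^2)}$. Hence $\rho\le C(1+|y|)$ and
$$|\psi_*(y)|\le C(1+|y|^2).$$
In particular, Lemma B.1 applies with $\Omega=\mathbb R^D$.

Restricting the first integral in (1) to $B(y,1)$ gives $\phi_*(x)\ge x\cdot y-|x|-C(1+|y|^2)$. Optimizing in $y$, we get $\phi_*(x)\ge|x|^2/C-C$. On the other hand,
$$0\le\epsilon\,\mathrm{KL}(\pi^{T^*}\|\mathbb P_0\otimes\mathbb P_1)=\int x\cdot y\,d\pi^{T^*}-\int\phi_*\,d\mathbb P_0-\int\psi_*\,d\mathbb P_1 .$$
So $\phi_*(\bar x)\le\int\phi_*\,d\mathbb P_0\le C$ at the mean $\bar x$ of $\mathbb P_0$. A maximizer $z$ of $z\cdot y-\phi_*(z)$ therefore exists and satisfies $|z|^2/C-C\le\phi_*(\bar x)+y\cdot(z-\bar x)$. Thus
$$|z|\le C(1+|y|).\tag{19}$$

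**Part 4 (Truncation).** Let $M(x)=1+|x|^2+|\nabla\phi_*(x)|^2+|\nabla\hat\phi(x)|^2$. Jensen's inequality and (16) give $\int(M-2\lambda)_+\,d\mathbb P_0\le C\delta$. Hence
$$\int_{\{M>4\lambda\}}M\,d\mathbb P_0\le C\delta .$$
Let $z(x)$ be a maximizer from (19) for $y=\nabla\hat\phi(x)$. Then
$$G_{\phi_*}(x,\nabla\hat\phi(x))\le|\nabla\hat\phi(x)-\nabla\phi_*(x)|\,|z(x)-x|\le CM(x).$$
On $\{M\le4\lambda\}$, both $x$ and $z(x)$ lie in the ball $B=B(0,C\sqrt\lambda)$. Write $J_B$ for the functional $J$ with both the integral and the conjugate restricted to $B$. Then $J_B\le J$, and the last two displays show that
$$J(\hat\phi|\phi_*)\le J_B(\hat\phi|\phi_*)+C\delta .$$
On $B$, the weight $q$ satisfies (6) with $N=D+\operatorname{osc}_BU\le C\lambda$. Lemma A.2 and (13) give $J_B(\hat\phi|\phi_*)\le C\lambda\delta$. By (14), $\epsilon\mathcal R(T_{\hat f})\le C\lambda\delta$. Add (18) and use (2) and (3). ∎

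### B.4 Proof of Theorem 4.4

Let $\hat\phi$ be the Brenier potential from $\mathbb P_0$ to the law $\hat{\mathbb P}_1$ of $X_1$. Put
$$\Delta=\frac12\mathbb E\int_0^1|\dot X_t|^2dt-\frac12W_2^2(\mathbb P_0,\hat{\mathbb P}_1)\ge0,\qquad\chi(x)=\sup_y\Big\{x\cdot y-\frac{|y|^2}2+\hat\beta(y)\Big\}.$$

**Part 1 (Gaps).** The inner infimum is attained by the straight paths from $x$ to $\nabla\chi(x)$. It equals $\int(|x|^2/2-\chi)\,d\mathbb P_0+\int\hat\beta\,d\mathbb P_1$. Since $\chi^*(y)\le|y|^2/2-\hat\beta(y)$,
$$\delta_1=\Delta+\int\Big[\chi(x)+\tfrac12|\nabla\hat\phi|^2-\hat\beta(\nabla\hat\phi)-x\cdot\nabla\hat\phi\Big]d\mathbb P_0\ge\Delta+J(\hat\phi|\chi).$$
The same computation with $\phi_*$ gives $\delta_2\ge J(\phi_*|\chi)$.

**Part 2 (Velocity).** For $t<1$, the minimization in (9) is strongly convex, and its unique minimizer is continuous in $(x,t)$. So $u$ is $C^1$ on $\mathbb R^D\times(0,1)$ and satisfies $\partial_tu+|\nabla u|^2/2=0$. For $0<s<t<1$, it follows that
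$$\frac12\int_s^t|\dot X-f^*|^2=\frac12\int_s^t|\dot X|^2-u(X_t,t)+u(X_s,s).$$
From (9),
$$u(X_t,t)\ge\frac{|X_t|^2}2-\phi_*^*(X_t),\qquad u(X_s,s)\le\phi_*(X_0)-\frac{|X_0|^2}2+\frac{|X_s-X_0|^2}{2s}.$$
The last fraction is at most $\frac12\int_0^s|\dot X|^2$, which tends to zero. Let $s\to0$ and $t\to1$, and take expectations. The boundary terms depend only on the two marginals, so we may evaluate them on the coupling $(x,\nabla\hat\phi(x))$. This gives
$$\frac12\mathbb E\int_0^1|\dot X-f^*|^2\le\Delta+\int G_{\phi_*}(x,\nabla\hat\phi)\,d\mathbb P_0\le\Delta+\kappa J(\hat\phi|\phi_*).$$
Conclude by Part 1 and Lemma A.2, as in (15).

If both gaps vanish, then $J(\hat\phi|\phi_*)=0$, so $\nabla\hat\phi=\nabla\phi_*$ almost everywhere. Also $\Delta=0$, so the paths are straight, have constant speed, and their endpoints are optimally coupled. ∎

## C Proofs of Sharpness

In the next lemma and in the proof of Proposition 5.1, conjugates are taken over the compact set $K=\operatorname{supp}\mathbb P_0$, and $J$ is integrated against $\mathbb P_0$.

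**Lemma C.1.** *If $\mathbb P_0$ admits the constant $A$ at some $\epsilon>0$, then $J(\phi_1|\phi_0)\le A\,J(\phi_0|\phi_1)$ whenever $\phi_0,\phi_1$ are maxima of finitely many affine functions.*

*Proof.* Let $\mathcal A$ be the finite set of all slopes of $\phi_0$ and $\phi_1$. On $K$ we have $\phi_i(x)=\max_{a\in\mathcal A}\{a\cdot x-\phi_i^*(a)\}$. For $t>0$, define
$$\beta_i(y)=\frac{|y|^2}{2\epsilon}+\log\sum_{a\in\mathcal A}e^{-t\phi_i^*(a)/\epsilon}\,\mathcal N\big(y\,|\,ta,\tfrac\epsilon2I\big).$$
These functions belong to $\mathcal C_{b,2}$. Take $\mathbb P_1=\pi_1^{\beta_0}$, so that $T^*=T^{\beta_0}$, and take $\hat\beta=\beta_1$. Completing the square in (4) gives
$$\pi^{\beta_i}(\cdot|x)=\sum_aw_i(a|x)\,\mathcal N\big(ta+\tfrac x2,\tfrac\epsilon2I\big),\qquad w_i(a|x)\propto e^{t(a\cdot x-\phi_i^*(a))/\epsilon}.$$
As $t\to\infty$, the normalizers satisfy $\chi_i=t\phi_i+O(1)$ uniformly on $K$. For almost every $x\in K$, the weights $w_i(\cdot|x)$ concentrate at $\nabla\phi_i(x)$.

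We have $-\epsilon\log w_1(a|x)\le t\,G_{\phi_1}(x,a)+\epsilon\log|\mathcal A|$. By data processing,
$$\delta_2\le\epsilon\int\mathrm{KL}\big(w_0(\cdot|x)\|w_1(\cdot|x)\big)d\mathbb P_0\le t\,J(\phi_0|\phi_1)+o(t).$$

Put $\omega_i(y)=\epsilon\log\int e^{(x\cdot y-\chi_i(x))/\epsilon}d\mathbb P_0(x)$. These functions are Lipschitz uniformly in $t$. By the Laplace principle, $\omega_i(ta)=t\phi_i^*(a)+o(t)$. Hence, by (11),
$$\epsilon\mathcal R(T^{\beta_1})=\int(\chi_0-\chi_1)\,d\mathbb P_0+\int(\omega_0-\omega_1)\,d\pi_1^{\beta_1}=t\,J(\phi_1|\phi_0)+o(t).$$
Divide the inequality $\epsilon\mathcal R\le A\delta_2$ by $t$ and let $t\to\infty$. ∎

*Proof of Proposition 5.1.* **Part 1.** Take $p_0\propto x_1^{N-D}$ on the cone $\{|(x_2,\dots,x_D)|<x_1<1\}$. This source is $(1,N)$-regular, and $x_1$ has density $Ns^{N-1}$ on $(0,1)$. For $\phi_0=x_1$ and $\phi_1=0$,
$$J(\phi_1|\phi_0)=\int x_1\,d\mathbb P_0=\frac N{N+1},\qquad J(\phi_0|\phi_1)=\int(1-x_1)\,d\mathbb P_0=\frac1{N+1}.$$
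Lemma C.1 forces $A\ge N$.

**Part 2.** Let $Q$ be a box with an interior point $z\in K$, and let $g$ be the gauge function of $Q$ centered at $z$. Thus $\{g\le t\}=z+t(Q-z)$. Apply Lemma C.1 to $\phi_0=g$ and $\phi_1=\max(g,t)$. Since $\min_Kg=0$ and $\phi_1^*\le\phi_0^*$, we get
$$\int_{\{g<t\}}g\,d\mathbb P_0\le A\,F(t),\qquad\text{where }F(t)=\int(t-g)_+\,d\mathbb P_0 .$$
Since $F'(t)=\mathbb P_0(g<t)$, this says that $tF'(t)\le(A+1)F(t)$. So $F(t)/t^{A+1}$ is nonincreasing, and for $0<t<1$,
$$\mathbb P_0\big(z+t(Q-z)\big)\ge\frac{F(t)}t\ge t^AF(1)\ge\frac{t^A}{A+1}\,\mathbb P_0(Q).\tag{20}$$
Approximating a closed box from outside extends (20) to every $z\in K\cap Q$.

Suppose that $K$ is not convex. Choose orthonormal coordinates in which $0\notin K$ lies between two points $u,w\in K$ of the first axis, with $u_1<0<w_1$. Choose $r>0$ such that $[-r,r]^D$ misses $K$. Let $z$ minimize the first coordinate over $K\cap([0,\infty)\times[-r,r]^{D-1})$, and put
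$$Q=[u_1-1,z_1]\times[-r,r]^{D-1}.$$
Then $z\in Q$, and $\mathbb P_0(Q)>0$ because $u$ is an interior point of $Q$. For small $t$, the set $z+t(Q-z)$ meets $K$ only in the hyperplane $\{x_1=z_1\}$, so it has measure zero. This contradicts (20). ∎

*Proof of Proposition 5.2.* Here $T^*=W^\epsilon$ and $f^*=0$. Put
$$k=\frac D2\log\frac1\epsilon,\qquad\hat\beta(y)=\Big(k-\frac1\epsilon\operatorname{dist}(y,\sqrt\epsilon\,\mathbb Z^D)\Big)_+,\qquad T_{\hat f}=T^{\hat\beta}.$$
Then $\epsilon\hat\beta$ is bounded and 1-Lipschitz, and $\delta_1=0$. For small $\epsilon$, the bumps of $\hat\beta$ are disjoint. Over one lattice cell,
$$\int(e^{\hat\beta}-1)\asymp\epsilon^De^k=\epsilon^{D/2},\qquad\int\hat\beta e^{\hat\beta}\asymp k\,\epsilon^{D/2},\qquad\int\hat\beta\asymp\epsilon^Dk^{D+1}.$$
The periodization of $\mathcal N(x,\epsilon I)$ over $\sqrt\epsilon\,\mathbb Z^D$ is comparable to $\epsilon^{-D/2}$, uniformly in $x$. So $Z(x)=\int e^{\hat\beta}d\mathcal N(x,\epsilon I)$ lies in $[1+c,C]$ for constants $c,C>0$ depending only on $D$. Therefore
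$$\epsilon_2=\int\log Z\,d\mathbb P_0-\int\hat\beta\,d\mathbb P_1\asymp1,\qquad\mathrm{KL}(T^{\hat\beta}\|W^\epsilon)=\int\hat\beta\,d\pi_1^{\hat\beta}-\int\log Z\,d\mathbb P_0\asymp k .$$
Since $f^*=0$, we have $\mathcal E(\hat f)=\epsilon\,\mathrm{KL}(T^{\hat\beta}\|W^\epsilon)$. Thus $\delta\asymp\epsilon$ and $\mathcal E(\hat f)\asymp\epsilon\log(1/\epsilon)\asymp\delta\log(1/\delta)$. ∎
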